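# An exact testing condition for the preconditioned proximal point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the proximal point method with iteration-dependent preconditioners typically require the preconditioners to be self-adjoint and to change by summable amounts. We determine how much of this is needed for convex minimisation in Hilbert spaces. It suffices that, up to scalar factors, the preconditioners differ from a self-adjoint sequence of bounded variation by an error with square-summable averages, taken over the periods in which the accumulated step length doubles. For matrices acting on blocks of variables, this condition is also necessary. It is equivalent to weak convergence, to boundedness of the iterates, and to the standard function value rate, when these are required for all problems and under arbitrarily small changes of the step lengths. With constant steps, preconditioners may approach their limit as slowly as $(\log i)^{-a}$ for $a>1/2$, but not in general for $a=1/2$. We also obtain the exact form of Rockafellar's relative error criterion for minimisation, and characterise the block preconditioners that work for all maximal monotone operators and all step lengths bounded away from zero.

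## 1 Introduction

The proximal point method [14] and its explicit variants are often run in a geometry that changes from one iteration to the next. For the problem

$$\min_{u\in U} F(u):=G(u)+J(u) \tag{P}$$

on a Hilbert space $U$, with $G$ and $J$ convex and $J$ smooth, this gives the iteration

$$0\in \tau_i[\partial G(u^{i+1})+\nabla J(u^i)]+M_i(u^{i+1}-u^i). \tag{PP}$$

Here $\tau_i>0$ is a step length and $M_i$ a linear *preconditioner*. Variable metric forward–backward splitting has this form. So does the proximal point method with relative errors.

Valkonen [17] analyses such iterations by *testing*. With scalar tests $\phi_i$, and without strong convexity, his argument requires $\phi_iM_i$ to be self-adjoint and non-increasing. The variable metric literature [4, 6, 13, 15] similarly requires self-adjointness and a condition such as $M_{i+1}\le(1+\eta_i)M_i$ with $\sum_i\eta_i<\infty$. Recent work on learned metrics rests on the same theory [16]. For uniformly positive definite bounded matrices, this condition amounts to $\sum_i\|M_{i+1}-M_i\|<\infty$. For relative errors, Rockafellar [14] required summable tolerances, which Han and He [9] relaxed to square-summable ones. All of these are sufficient conditions, and they leave open which preconditioners actually give convergent methods.

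We answer this question. Put $t_i:=\tau_0+\dots+\tau_i$, and divide the iterations into the *epochs* $I_j:=\{i : 2^j\le t_i<2^{j+1}\}$. The relevant condition is that some self-adjoint positive operators $P_i$ satisfy

$$\sum_i\|P_{i+1}-P_i\|<\infty\quad\text{and}\quad\sum_j\Big(\sum_{i\in I_j}\frac{\tau_i}{t_i}\|\phi_iM_i-P_i\|\Big)^2<\infty. \tag{ET}$$

We call this the *ergodic testing condition*. For constant steps it is far weaker than summability. It allows errors of size $1/\log i$, and it allows an arbitrary well-conditioned preconditioner on a fraction $1/\log i$ of the iterations.

In Section 2 we prove that (ET) gives weak convergence and the function value rate $o(1/t_i)$. The main step shows that the method cannot concentrate its movement on the badly preconditioned iterations. In Section 3 we prove our main result, the converse for matrices acting on blocks of variables. Given any such sequence violating (ET), we construct a convex function on which the changes of metric drive the iterates out of every bounded set. The construction takes from Baillon [1] the idea of a trajectory that keeps moving into new directions while losing little norm. The realisation of prescribed curves as trajectories of convex functions appears in [7].

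Other related work includes planar counterexamples for several descent methods [3], convergence under the additional Kurdyka–Łojasiewicz property [5], and the exactness of multiplier tests for time-invariant systems in unrestricted dimension [10].

## 2 A variably preconditioned proximal point iteration

### 2.1 Notation and general setup

All Hilbert spaces are real. For bounded linear operators, self-adjoint or not, $S\ge T$ means $\langle Su,u\rangle\ge\langle Tu,u\rangle$ for all $u$. We write $\|u\|_P^2:=\langle Pu,u\rangle$. A sequence of operators is *uniformly positive* if it is bounded in norm and bounded below by $\alpha I$ for some $\alpha>0$. The symbol $\lesssim$ hides constants independent of the iteration and epoch indices.

Throughout, we assume the following:

- $G$ is convex, proper and lower semicontinuous, $J$ is convex with $L$-Lipschitz gradient, and $F$ has a minimiser.
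- $\{M_i\}$ is uniformly positive, but not necessarily self-adjoint.
- $t_i\to\infty$.

Then (PP) is uniquely solvable, and the epochs $I_j$, $j\in\mathbb Z$, are finite or empty. For non-negative $\delta=\{\delta_i\}$ we set

$$[\delta]_\tau^2:=\sum_j\Big(\sum_{i\in I_j}\frac{\tau_i\delta_i}{t_i}\Big)^2 .$$

If $\{B_m\}$ is a partition of $\mathbb N$ and each epoch meets at most $r$ of its members, then the Cauchy–Schwarz inequality gives

$$[\delta]_\tau^2\le r\sum_m\Big(\sum_{i\in B_m}\frac{\tau_i\delta_i}{t_i}\Big)^2. \tag{2.1}$$

We say that *(ET) holds* if it holds for some uniformly positive self-adjoint $\{P_i\}$ and some $\phi_i$ in a compact subset of $(0,\infty)$.

Step lengths $\tau_i'$ are *comparable* to $\tau_i$ if the ratios $\tau_i'/\tau_i$ lie in a compact subset of $(0,\infty)$. The weights $\tau_i/t_i$ are then comparable as well, and each new epoch meets boundedly many old ones. By (2.1), condition (ET) is therefore unchanged on passing to comparable step lengths.

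### 2.2 Basic estimates

**Theorem 2.1.** *Suppose (ET) holds and $M_i\ge\tau_iLI$ for all $i$. Then the iterates of (PP) converge weakly to a minimiser of $F$, and $F(u^{i+1})-\min F=o(1/t_i)$.*

The theorem applies to each run separately, so $M_i$ and $\tau_i$ may be chosen adaptively.

Replacing $(\tau_i,M_i)$ by $(\phi_i\tau_i,\phi_iM_i)$, we may assume $\phi_i=1$. We also assume $\min F=0$. Write

$$s_i:=u^i-u^{i+1},\qquad g_i:=\tau_i^{-1}M_is_i,\qquad h_i:=g_i+\nabla J(u^{i+1})-\nabla J(u^i)\in\partial F(u^{i+1}).$$

Thus $\|s_i\|$ is comparable to $\tau_i\|g_i\|$. In Appendix A we record that $\|h_i\|\le2\|g_i\|$, and that

$$F(z)\ge F(u^{i+1})+\langle g_i,z-u^{i+1}\rangle-\tfrac L2\|s_i\|^2\qquad(z\in U), \tag{2.2}$$

$$F(u^i)-F(u^{i+1})\ge\tfrac12\langle g_i,s_i\rangle\gtrsim\|g_i\|\|s_i\|, \tag{2.3}$$

$$F(u^i)-F(u^{i+1})\ge\tau_i\langle h_i,M_i^{-1}g_i\rangle+\tfrac{\tau_i}2\langle M_i^{-1}(h_i-g_i),h_i-g_i\rangle. \tag{2.4}$$

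In a variable metric the residuals $\|g_i\|$ can increase. The next lemma shows that, when weighted by the deviation from a fixed metric, they behave as if they could not.

**Lemma 2.2.** *Let $m\le k$ and $P:=P_m$. If $\|M_i-P\|\le\delta_i'\lesssim1$ for $m\le i\le k$, then*

$$\sum_{i=m}^k\delta_i'\|s_i\|\lesssim\|g_m\|\sum_{i=m}^k\tau_i\delta_i'.$$

*Proof.* The term $i=m$ is immediate. Let $Q:=P^{-1}$ and $\lambda:=\|h_m\|_Q\lesssim\|g_m\|$. If $\lambda=0$, then $u^{m+1}$ is a minimiser, and $s_i=0$ for $i>m$ by (2.3). So let $\lambda>0$.

Consider the gap between $F$ and its $\lambda$-Lipschitz (Pasch–Hausdorff) envelope,

$$\Psi(u):=\sup_z\,\big[F(u)-F(z)-\lambda\|u-z\|_P\big]\in[0,F(u)].$$

If $\|h_i\|_Q\le\lambda$, the subgradient inequality gives $\Psi(u^{i+1})=0$. In particular $\Psi(u^{m+1})=0$. For $i>m$, the triangle inequality gives

$$\Psi(u^{i+1})-\Psi(u^i)\le F(u^{i+1})-F(u^i)+\lambda\|s_i\|_P. \tag{2.5}$$

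Call an index $i\in(m,k]$ *fast* if $\|g_i\|>C_0\lambda$, and *slow* otherwise. By (2.3) and (2.5), we can fix the constant $C_0$ so that

$$\Psi(u^{i+1})-\Psi(u^i)\le-\lambda\|s_i\|\qquad(i\text{ fast}).$$

Next we replace $M_i^{-1}$ by $Q$ in (2.4). The right-hand side becomes

$$\tfrac{\tau_i}2\big(\|g_i\|_Q^2+\|h_i\|_Q^2\big)\ge\|\tau_iQg_i\|_P\|h_i\|_Q.$$

Since $\|M_i^{-1}-Q\|\lesssim\delta_i'$, $\|h_i\|\le2\|g_i\|$ and $s_i=\tau_iM_i^{-1}g_i$, it follows that

$$F(u^i)-F(u^{i+1})\ge\|s_i\|_P\|h_i\|_Q-C\delta_i'\|g_i\|\|s_i\|.$$

If $\|h_i\|_Q>\lambda$, we insert this into (2.5). Otherwise $\Psi(u^{i+1})=0$. In both cases,

$$\Psi(u^{i+1})-\Psi(u^i)\le CC_0\lambda\delta_i'\|s_i\|\qquad(i\text{ slow}).$$

Summing over $m<i\le k$ yields $\sum_{\rm fast}\|s_i\|\lesssim\sum_{\rm slow}\delta_i'\|s_i\|$. The claim follows because $\delta_i'\lesssim1$, and $\|s_i\|\lesssim\tau_i\lambda$ for slow $i$. ∎

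*Proof of Theorem 2.1.* Fix a minimiser $\hat u$ and put $\delta_i:=\|M_i-P_i\|$. We have

$$\tfrac12\|u^i-\hat u\|_{P_i}^2-\tfrac12\|u^{i+1}-\hat u\|_{P_i}^2=\big\langle P_is_i,\tfrac12(u^i+u^{i+1})-\hat u\big\rangle.$$

Replacing $P_i$ on the right by $M_i$ gives

$$\tfrac12\|u^{i+1}-\hat u\|_{P_{i+1}}^2+\tau_i\langle g_i,u^{i+1}-\hat u\rangle+\tfrac12\langle M_is_i,s_i\rangle\le\tfrac12\|u^i-\hat u\|^2_{P_i}+\Delta_i, \tag{2.6}$$

where

$$\Delta_i:=\|P_{i+1}-P_i\|R_i^2+\delta_i\|s_i\|R_i,\qquad R_i:=\max_{k\le i+1}\|u^k-\hat u\|.$$

With (2.2), we obtain the quasi-Fejér inequality

$$\tfrac12\|u^{i+1}-\hat u\|_{P_{i+1}}^2+\tau_iF(u^{i+1})+\tfrac12\langle(M_i-\tau_iLI)s_i,s_i\rangle\le\tfrac12\|u^i-\hat u\|_{P_i}^2+\Delta_i. \tag{QF}$$

For $i\ge1$, let $\mathcal E_i:=\frac12\|u^i-\hat u\|_{P_i}^2+t_{i-1}F(u^i)$, as in the classical rate analysis [8]. Adding $t_{i-1}$ times (2.3) to (QF) shows, for a constant $c_1>0$, that

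$$\mathcal E_{i+1}+c_1t_i\tau_i\|g_i\|^2\le\mathcal E_i+\Delta_i .$$

Indeed, if $L=0$, the two dissipative terms add up to $\frac12t_i\langle g_i,s_i\rangle$. If $L>0$, the $\tau_i$ are bounded, so $t_i\lesssim t_{i-1}$. Setting $D_N^2:=\sum_{i\le N}t_i\tau_i\|g_i\|^2$ and summing, we get

$$R_N^2+D_N^2\lesssim1+\sum_{i\le N}\Delta_i. \tag{2.7}$$

We now estimate $\sum_{i\le N}\delta_i\|s_i\|$ epoch by epoch. Put

$$d_j:=\sum_{i\in I_{j-1}\cup I_j,\ i\le N}t_i\tau_i\|g_i\|^2,\qquad \eta_j:=\sum_{i\in I_{j-1}\cup I_j}\|P_{i+1}-P_i\|,\qquad e_j:=\eta_j+\sum_{i\in I_{j-1}\cup I_j}\frac{\tau_i\delta_i}{t_i}.$$

Then $\sum_jd_j\le2D_N^2$, and $\sum_je_j^2<\infty$ by (ET).

Suppose $I_j$ is non-empty and $\min I_j\le N$. The indices in $I_{j-1}\cup\{\min I_j\}$ satisfy $t_i\ge2^{j-1}$, and their step lengths sum to at least $2^{j-1}$. Hence one of them, say $m$, has $\|g_m\|^2\le4^{1-j}d_j$. Lemma 2.2 with $\delta_i':=\delta_i+\eta_j$ gives

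$$\sum_{i\in I_j,\ i\le N}\delta_i\|s_i\|\lesssim 2^{-j}\sqrt{d_j}\cdot2^je_j=e_j\sqrt{d_j}.$$

We separate finitely many epochs and apply Cauchy–Schwarz to the rest. For each $\epsilon>0$ this gives a constant $C_\epsilon$, independent of $N$, for which the first of the following bounds holds:

$$\sum_{i\le N}\delta_i\|s_i\|\le C_\epsilon+\epsilon D_N,\qquad\sum_{i\le N}\|P_{i+1}-P_i\|R_i^2\le C_\epsilon+\epsilon R_N^2. \tag{2.8}$$

The second follows from the summability of $\|P_{i+1}-P_i\|$. For small $\epsilon$, (2.7) and (2.8) show that $R_N$ and $D_N$ are bounded. Consequently $\sum_i\Delta_i<\infty$.

By (QF), $\|u^i-\hat u\|_{P_i}$ converges and $\sum_i\tau_iF(u^{i+1})<\infty$. The values $F(u^i)$ decrease, so for $i>k$,

$$(t_i-t_k)F(u^{i+1})\le\sum_{l>k}\tau_lF(u^{l+1}).$$

Thus $t_iF(u^{i+1})\to0$, and every weak cluster point is a minimiser. With $P_\infty:=\lim P_i$, the dist$\|u^i-\hat u\|_{P_\infty}$ converges for every minimiser $\hat u$. These two properties imply weak convergence by Opial's lemma [12]. ∎

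### 2.3 Examples of first-order methods

**Example 2.3 (Forward–backward splitting).** Let the step lengths be bounded above and away from zero, with $M_i\ge\tau_iLI$. Then $[\delta]_\tau<\infty$ says that the means of $\delta_i$ over $2^j\le i<2^{j+1}$ are square-summable. Theorem 2.1 therefore applies in either of the following cases, where $M$ is self-adjoint and $a>1/2$:

- $\|M_i-M\|=O((\log i)^{-a})$.
- $M_i=M$ for all but $O(N(\log N)^{-a})$ of the first $N$ iterations.

**Example 2.4 (Relative errors).** Let $\sup_i\delta_i<1$, and suppose Rockafellar's criterion

$$\operatorname{dist}\big(0,\ \tau_i\partial G(u^{i+1})+u^{i+1}-u^i\big)\le\delta_i\|u^{i+1}-u^i\| \tag{RE}$$

holds. If $[\delta]_\tau<\infty$, the iterates converge weakly to a minimiser of $G$.

*Proof of convergence.* The error can be written as $-E_i(u^{i+1}-u^i)$, with $E_i$ of rank at most one and $\|E_i\|\le\delta_i$. Apply Theorem 2.1 with $J=0$, $M_i=I+E_i$ and $P_i=I$. ∎

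For general monotone operators we use an unweighted condition. The next example combines the argument of [9] with that of [6, 13]. The new point will be its necessity, in Corollary 3.7.

**Example 2.5 (Monotone operators).** Replace the second half of (ET) by

$$\sum_i\|\phi_iM_i-P_i\|^2<\infty, \tag{2.9}$$

and let $\inf_i\tau_i>0$. If $H$ is maximal monotone and has a zero, then the iterates of $0\in\tau_iH(u^{i+1})+M_i(u^{i+1}-u^i)$ converge weakly to a zero.

*Proof of convergence.* For a zero $\hat u$, inequality (2.6) holds with $\langle g_i,u^{i+1}-\hat u\rangle\ge0$. This gives (2.7) with $D_N^2:=\sum_{i\le N}\|s_i\|^2$, and (2.8) follows from Cauchy–Schwarz. Hence $\|u^i-\hat u\|_{P_\infty}$ converges and $H(u^{i+1})\ni g_i\to0$. The graph of $H$ is weak-to-strong sequentially closed [17, Appendix A], so Opial's lemma applies. ∎

## 3 Necessity of the testing condition

We now let $M_i\in\mathbb R^{n\times n}$ act on $U=X^n$, for a Hilbert space $X$, by $(M_iu)_k=\sum_l(M_i)_{kl}u_l$. Diagonal matrices give block-wise step lengths. A single sequence $\{M_i\}$ thus defines a method for problems of every size.

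**Theorem 3.1.** *Let $\{M_i\}\subset\mathbb R^{n\times n}$ be uniformly positive, $t_i\to\infty$, and $\varepsilon\in(0,1]$. The following are equivalent.*

1. *Condition (ET) holds.*
2. *For every $X$, every problem (P) on $X^n$, and all step lengths $\tau_i'$ comparable to $\tau_i$ with $M_i\ge\tau_i'LI$, the iterates converge weakly to a minimiser, and $F(u^{i+1})-\min F=o(1/t_i)$.*
3. *For $X=\ell^2$, $J=0$, every Lipschitz convex $G$ with a minimiser, and all $\tau_i'\in\{\tau_i,(1+\varepsilon)\tau_i\}$, the iterates are bounded.*
4. *For all problems and step lengths in 3, we have $G(u^{i+1})-\min G=O(1/t_i)$.*

*The starting point is arbitrary, and the bounds in 3 and 4 may depend on the run.*

### 3.1 Averaged preconditioners

Scaling all $M_i$ and $\tau_i$ by one constant, we may assume $M_i\ge I$. For some $\mu\in(0,1]$, the inverses $N_i:=M_i^{-1}$ then lie in the compact convex set

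$$\mathcal N:=\{N\in\mathbb R^{n\times n}:\ \|N\|\le1,\ N\ge\mu I\}.$$

We fix $c:=\mu^2/5$ and $\Lambda:=8c^{-3}$.

We first group the iterations into *stages*. With $t_{-1}:=0$, define the parent of $k\ge0$ to be the largest $i\ge-1$ with $t_i\le t_k/\Lambda$. This gives an infinite tree rooted at $-1$, which is locally finite because $t_i\to\infty$. By König's lemma it contains an infinite path $-1=k_{-1}<k_0<k_1<\cdots$. The stages $B_m:=\{k_{m-1}+1,\dots,k_m\}$ and the times $S_m:=t_{k_m}$ satisfy

$$S_{m-1}\le S_m/\Lambda<t_i\le S_m\qquad(i\in B_m). \tag{3.1}$$

In particular, each epoch meets at most two stages.

Given $\tau_i'\in\{\tau_i,(1+\varepsilon)\tau_i\}$, we define

$$T_m:=\sum_{i\in B_m}\tau_i',\qquad\bar N_m:=\frac1{T_m}\sum_{i\in B_m}\tau_i'N_i\in\mathcal N,\qquad K_m:=\frac{\bar N_m^{-1}}{\operatorname{tr}\bar N_m^{-1}}.$$

Since $S_m/2\le T_m\le2S_m$, we have

$$T_{m+1}\ge2c^{-3}T_m. \tag{3.2}$$

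We call a sequence of matrices *tame* if it is the sum of a symmetric sequence of bounded variation and a square-summable sequence. A tame sequence has square-summable increments.

**Proposition 3.2.** *Fix the $\tau_i'$. If the iterates are bounded for all problems in Theorem 3.1(3), then $\{K_m\}$ is tame.*

We prove this in the next three subsections.

### 3.2 Realising a prescribed trajectory

Suppose we are given $v_m\in U$ and non-zero $p_m\in U$, for $m\ge m_0$, with $v_m-v_{m+1}=\bar N_mp_m$. Put $\bar g_m:=p_m/T_m$. Let $g_i:=\bar g_m$ for $i\in B_m$, and $g_i:=\bar g_{m_0}$ for the indices before $B_{m_0}$. Define $u^i$ for all $i\ge0$ by

$$u^{\min B_{m_0}}=v_{m_0},\qquad s_i:=u^i-u^{i+1}=\tau_i'N_ig_i .$$

Then $u^{\min B_m}=v_m$ for all $m\ge m_0$. Moreover, for $i\in B_l$ and $l\ge m_0$,

$$u^i=v_l-\beta Np_l\quad\text{for some }\beta\in[0,1],\ N\in\mathcal N. \tag{3.3}$$

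**Lemma 3.3.** *Suppose that for some $\hat u\in U$ and all $m\ge m_0$:*

- *(a) $\|p_{m+1}\|\le\|p_m\|/c$;*
- *(b) $\langle p_m,Np_{m+1}\rangle\ge c\|p_m\|^2$ for all $N\in\mathcal N$;*
- *(c) $\langle p_m,v_{m+1}-z\rangle\ge c\|p_m\|^2$ for $z=\hat u$, and for all $z=u^i$ with $i\in B_l$ and $l\ge m+2$.*

*Then there is a Lipschitz convex $G$, minimised at $\hat u$, for which $\{u^i\}$ solves (PP) with $J=0$ and step lengths $\tau_i'$.*

*Proof.* By (a) and (3.2),

$$\|\bar g_{m+1}\|\le\mu\|\bar g_m\|\qquad\text{and}\qquad\frac{\|p_{m+1}\|^2}{T_{m+1}}\le\frac c2\,\frac{\|p_m\|^2}{T_m}.$$

Put $f_i:=\sum_{r\ge i}\langle g_r,s_r\rangle>0$. Fix $m$ and let $k:=\min B_{m+1}$. Then

$$f_k\le\sum_{l>m}\|p_l\|^2/T_l\le c\|p_m\|^2/T_m.$$

Define the affine function $\ell_m(u):=f_k+\langle\bar g_m,u-v_{m+1}\rangle$. We claim that $\ell_m(u^i)\le f_i$ for every $i$.

For $i\le k$, we have $f_i-\ell_m(u^i)=\sum_{i\le r<k}\langle g_r-\bar g_m,s_r\rangle$. The terms with $g_r=\bar g_m$ vanish. For the others,

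$$\langle g_r,s_r\rangle\ge\mu\|g_r\|\|s_r\|\ge\|\bar g_m\|\|s_r\|.$$

For $i\in B_{m+1}$, we have $f_i-\ell_m(u^i)=\sum_{k\le r<i}\tau_r'\langle\bar g_m-\bar g_{m+1},N_r\bar g_{m+1}\rangle$. Each term is non-negative, since (a), (b) and (3.2) give

$$\langle\bar g_m,N_r\bar g_{m+1}\rangle\ge\frac{c^3\|p_{m+1}\|^2}{T_mT_{m+1}}\ge\|\bar g_{m+1}\|^2.$$

At all later iterates, and at $\hat u$, condition (c) gives $\ell_m\le0$. This proves the claim.

Now $G:=\max\{0,\sup_m\ell_m\}$ is convex and Lipschitz, with $G(\hat u)=0$. If $g_i=\bar g_m$, then $\ell_m(u^{i+1})=f_{i+1}=G(u^{i+1})$. Hence $g_i\in\partial G(u^{i+1})$, which is (PP). ∎

### 3.3 Jumps of the metric

Persistent jumps of $K_m$ can make the iterates drift in a direction along which $G$ is constant.

**Lemma 3.4.** *Under the hypothesis of Proposition 3.2, $K_{m+1}-K_m\to0$.*

*Proof.* Suppose not. Then there are indices $m_k$, $k\ge1$, with $m_{k+1}\ge m_k+2$, such that $\bar N_{m_k}\to N$ and $\bar N_{m_k+1}\to N'$ for non-proportional $N,N'\in\mathcal N$. Choose a unit vector $\xi$ for which $N\xi$ and $N'\xi$ are not parallel. Then choose $\zeta$ with $\langle\zeta,N\xi\rangle=0<\langle\zeta,N'\xi\rangle$. Put

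$$\nu_m:=\langle\xi,\bar N_m\xi\rangle\in[\mu,1],\qquad b_m:=\langle\zeta,\bar N_m\xi\rangle/\nu_m.$$

The differences $b_{m_k+1}-b_{m_k}$ have a positive limit.

Let $x_{m_k+1}:=1/k$, and $x_m:=0$ otherwise. Let $a_m:=\max_k2^{3-|m-m_k|}/k$. Then $a\in\ell^2$ and $\frac12\le a_{m+1}/a_m\le2$. Also $a_m\ge4/k$ for $m\in\{m_k,m_k+1\}$. With orthonormal $e_*,e_0,e_1,\ldots\in X$, we set

$$d_m:=a_m(e_m+e_{m+1})+(x_m-x_{m+1})e_*,\qquad p_m:=\nu_m^{-1}(\xi_1d_m,\dots,\xi_nd_m).$$

Take $v_0:=0$ and $v_{m+1}:=v_m-\bar N_mp_m$.

Write $\xi^\top u:=\sum_k\xi_ku_k\in X$ and $y_m:=\xi^\top v_m$. Then $y_m-y_{m+1}=d_m$, so $y_m$ converges to some $y_\infty$. For $i\in B_l$, the point $\xi^\top u^i$ lies on the segment $[y_l,y_{l+1}]$. We have $2a_m^2\le\|d_m\|^2\le\frac{33}{16}a_m^2$, and for $l\ge m+2$,

$$\langle d_m,y_{m+1}-y_l\rangle=a_ma_{m+1}+(x_m-x_{m+1})(x_{m+1}-x_l)\ge\tfrac7{16}a_m^2\ge\tfrac15\|d_m\|^2.$$

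This proves (c) of Lemma 3.3 for any $\hat u$ with $\xi^\top\hat u=y_\infty$. The case $l=m+2$ proves (b), because

$$\langle p_m,Np_{m+1}\rangle=\frac{\langle\xi,N\xi\rangle\langle d_m,d_{m+1}\rangle}{\nu_m\nu_{m+1}}\ge\frac{\mu^2}5\|p_m\|^2\qquad(N\in\mathcal N).$$

Finally $\|p_{m+1}\|\le3\mu^{-1}\|p_m\|$, so (a) holds.

The $v_m$ are therefore iterates for a problem of the required kind. However,

$$\langle\zeta^\top(v_0-v_l),e_*\rangle=\sum_{m<l}b_m(x_m-x_{m+1})\longrightarrow\sum_k\frac{b_{m_k+1}-b_{m_k}}k=\infty.$$

This contradicts boundedness. ∎

### 3.4 Slow changes of the metric

When $K_m$ changes slowly, we let a bounded path $y_m\in\mathbb R^n$ extract energy from its variation or its skew part. The energy is stored in a large component of the iterate. To keep the earlier subgradient inequalities valid, the whole iterate is moved slowly into new directions of $X$.

*Proof of Proposition 3.2.* By Lemma 3.4, $K_{m+1}-K_m\to0$. Suppose $\{K_m\}$ is not tame. Lemma B.1 provides $y_m\in\mathbb R^n$ with $\|y_m\|\le2$ and square-summable increments, such that

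$$\sum_{l<m}\gamma_l\to\infty\qquad\text{for}\quad\gamma_l:=\langle K_l(y_l-y_{l+1}),y_{l+1}\rangle.$$

Below, $O(\cdot)$ has constants depending only on $n$ and $\mu$. We first fix $\eta>0$, with $1/\eta$ an integer, small in terms of $n$ and $\mu$. We then take $m_0$ large. All $o(1)$ terms refer to $m\to\infty$ and are uniform in $l\ge m$.

*The trajectory.* Put

$$a_m:=\eta^{-1}\sum_le^{-\eta|m-l|}\|y_{l+1}-y_l\|,\qquad\rho_m:=\sum_{l<m}(2\gamma_l-3a_l^2).$$

Then $a$ is positive and square-summable, $e^{-\eta}\le a_{m+1}/a_m\le e^\eta$, and $\|y_{m+1}-y_m\|\le\eta a_m$. Moreover $\rho_m\to\infty$.

Identify $X$ with $L^2(\mathbb R;\mathbb R^{n+1})$. Then $U$ consists of functions with values in the $n\times(n+1)$ matrices, on which $\mathbb R^{n\times n}$ acts from the left. The curve $\chi(\sigma):=e^{-|\cdot-\sigma|}$ is continuously differentiable in $L^2(\mathbb R)$. For $h\ge0$ it satisfies

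$$\begin{aligned}\langle\chi(\sigma),\chi(\sigma+h)\rangle&=(1+h)e^{-h},\\ \langle\chi'(\sigma),\chi(\sigma+h)\rangle=-\langle\chi(\sigma),\chi'(\sigma+h)\rangle&=he^{-h},\\ \langle\chi'(\sigma),\chi'(\sigma+h)\rangle&=(1-h)e^{-h}.\end{aligned}\tag{3.4}$$

For $m\ge m_0$, starting from $\sigma_{m_0}:=0$, we define

$$q_m:=\sqrt{\rho_m},\qquad\sigma_{m+1}:=\sigma_m+a_m/q_m,\qquad v_m:=(q_mI,\ y_m)\,\chi(\sigma_m).$$

Let $d_m:=v_m-v_{m+1}$ and $p_m:=\bar N_m^{-1}d_m=\kappa_mK_md_m$, where $\kappa_m:=\operatorname{tr}\bar N_m^{-1}>0$. Since $\|v_m\|\to\infty$, we obtain a contradiction once we verify Lemma 3.3 with $\hat u=0$.

Interpolate $q$ and $y$ linearly between the nodes $\sigma_m$, and set $v(\sigma):=(q(\sigma)I,y(\sigma))\chi(\sigma)$. Since $\rho_{m+1}-\rho_m=O(a_m)$, we have

$$v'=(qI,y)\chi'+(q'I,y')\chi,\qquad q'=O(1),\qquad\|y'\|\le2\eta q. \tag{3.5}$$

Let $w_m:=-(I,0)\chi'(\sigma_m)$. Then $\langle K_mw_m,w_m\rangle=\operatorname{tr}K_m=1$ and $\|K_mw_m\|\ge n^{-1/2}$. By (3.4), $\|\chi'(\sigma+h)-\chi'(\sigma)\|^2\le4h$. Integrating (3.5) therefore gives

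$$d_r=a_r\big(w_m+O(\sqrt\eta)\big)\qquad\text{if }m\le r\le l\text{ and }\sigma_l-\sigma_{m+1}\le\eta. \tag{3.6}$$

*Conditions (a) and (b).* If $m<l\le m+1+1/\eta$, then $\sigma_l-\sigma_{m+1}=o(1)$ and $K_l-K_m=o(1)$. By (3.6), the directions of $p_l$ and $p_m$ differ by $O(\sqrt\eta)$. Hence

$$\langle p_m,Np_l\rangle\ge\tfrac\mu2\|p_m\|\|p_l\|\qquad(N\in\mathcal N,\ m<l\le m+1+1/\eta). \tag{3.7}$$

Moreover $\|d_m\|\le\|p_m\|\le\|d_m\|/\mu$, so $\mu/2\le\|p_{m+1}\|/\|p_m\|\le2/\mu$. This proves (a) and (b).

*Condition (c).* By (3.6),

$$\mu\|p_m\|^2\le\langle p_m,d_m\rangle=(1+O(\sqrt\eta))\kappa_ma_m^2.$$

It thus suffices to show, for each point $z$ in (c), that

$$\langle K_md_m,v_{m+1}-z\rangle\ge a_m^2/2. \tag{3.8}$$

First let $z=0$. We use $(1+h)e^{-h}=1-h^2/2+O(h^3)$ and $(q_m-q_{m+1})^2=o(a_m^2)$ to compute

$$\begin{aligned}\langle K_md_m,v_{m+1}\rangle&=q_{m+1}(q_m-q_{m+1})+\gamma_m-(\tfrac12+o(1))a_m^2\\&=\tfrac12(\rho_m-\rho_{m+1})+\gamma_m-(\tfrac12+o(1))a_m^2\\&=(1+o(1))a_m^2.\end{aligned}\tag{3.9}$$

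This proves (3.8) for $z=0$.

Next let $z=v_l-\beta Np_l$ be as in (3.3), with $l\ge m+2$ and $\sigma_l-\sigma_{m+1}\le\eta$. By (3.6),

$$\langle K_md_m,v_{m+1}-z\rangle=(1+O(\sqrt\eta))\,a_m\sum_{m<r<l}a_r+\beta\langle K_md_m,Np_l\rangle.$$

If $l\le m+1+1/\eta$, the last term is non-negative by (3.7). Otherwise the sum contains $1/\eta$ terms of size at least $a_l/e$, so the last term is $O(a_ma_l)=O(\eta)\,a_m\sum_{m<r<l}a_r$. In both cases (3.8) follows.

Finally let $\sigma_l-\sigma_{m+1}>\eta$. We can write

$$z=v_l+A\int_{\sigma_l}^{\sigma_{l+1}}v'(\sigma)\,d\sigma\qquad\text{with }\|A\|\le1/\mu.$$

Take $\sigma\in(\sigma_m,\sigma_{m+1})$ and put $h:=\sigma_l-\sigma>\eta$. From (3.4) and (3.5),

$$\langle K_mv'(\sigma),v_l\rangle=q(\sigma)q_le^{-h}\big[h+o(1)(1+h)\big].$$

The integral contributes at most $O(\sigma_{l+1}-\sigma_l)\,q(\sigma)q_l(1+h)e^{-h}$ in absolute value, and $\sigma_{l+1}-\sigma_l=o(1)$. Therefore $\langle K_mv'(\sigma),z\rangle>0$. Integration over $\sigma$ gives $\langle K_md_m,z\rangle<0$, and (3.8) follows from (3.9). ∎

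### 3.5 Proof of the characterisation

*Proof of Theorem 3.1.* Theorem 2.1, with the invariance of (ET) under comparable step lengths, gives 1 ⇒ 2. Clearly 2 implies 3 and 4.

*3 ⇒ 1.* Put $\phi_i:=\operatorname{tr}N_i\in[n\mu,n]$ and $\hat N_i:=N_i/\phi_i$. By Proposition 3.2, for each choice of the $\tau_i'$ the sequence

$$A_m(\tau'):=\frac{K_m^{-1}}{\operatorname{tr}K_m^{-1}}=\frac{\sum_{i\in B_m}\tau_i'\phi_i\hat N_i}{\sum_{i\in B_m}\tau_i'\phi_i}$$

is tame. Indeed, the map $K\mapsto K^{-1}/\operatorname{tr}K^{-1}$ preserves symmetry and is smooth near the closure of $\{K_m\}$. Write $A_m:=A_m(\tau)=\sum_{i\in B_m}\pi_i\hat N_i$, where $\pi_i:=\tau_i\phi_i/\sum_{k\in B_m}\tau_k\phi_k$.

Fix a matrix position, and let $b_i$ be the corresponding entry of $\hat N_i-A_m$ for $i\in B_m$. Choose $\tau_i'=(1+\varepsilon)\tau_i$ exactly when $m$ is even and $b_i>0$. Then that entry of $A_m(\tau')-A_m$ vanishes for odd $m$. Since $\sum_{i\in B_m}\pi_ib_i=0$, it is at least $\frac\varepsilon4\sum_{i\in B_m}\pi_i|b_i|$ for even $m$. Its increments are square-summable, so it is itself square-summable. Repeating the argument for odd $m$ and for all positions, we get

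$$\sum_m\Big(\sum_{i\in B_m}\pi_i\|\hat N_i-A_m\|\Big)^2<\infty. \tag{3.10}$$

Let $\{Q_m\}$ be symmetric and of bounded variation, with $\{A_m-Q_m\}$ square-summable. Then (3.10) also holds with $Q_m$ in place of $A_m$. Since $A_m\ge(\mu/n)I$, we can make $\{Q_m\}$ uniformly positive by changing finitely many terms.

For $i\in B_m$, put $P_i:=Q_m^{-1}$. This sequence has bounded variation, and

$$\|\phi_iM_i-P_i\|=\|\hat N_i^{-1}-Q_m^{-1}\|\lesssim\|\hat N_i-Q_m\|.$$

By (3.1), $\tau_i/t_i\le\Lambda\pi_i/\mu$. Now (2.1) and (3.10) give (ET).

*4 ⇒ 3.* Suppose some $G$, $u^0$ and $\tau_i'$ give unbounded iterates. We may assume $\min G=G(0)=0$. All values $G(u^i)$ are positive, as otherwise the iterates would stop.

Choose $k$ with $R:=\|u^k\|=\max_{i\le k}\|u^i\|$, where $R$ can be arbitrarily large. With $t_l':=\sum_{i\le l}\tau_i'$, choose $l>k$ so that $\omega:=R/(2t_l')\le G(u^k)/R$. Define

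$$\tilde G:=\max\{G-G(u^k)+\omega R,\ \omega\|\cdot\|\}.$$

Then $\min\tilde G=\tilde G(0)=0$, and the Lipschitz constant of $\tilde G$ is at most that of $G$. The first function is active at $u^0,\dots,u^k$. Hence the iterates $\tilde u^i$ for $\tilde G$ agree with $u^i$ up to $i=k$.

Let $d:=\|\tilde u^{l+1}-u^k\|$, so that $\tilde G(\tilde u^{l+1})\ge\omega(R-d)$. As $M_i\ge I$, step $i$ decreases $\tilde G$ by at least $\|\tilde u^{i+1}-\tilde u^i\|^2/\tau_i'$. By Cauchy–Schwarz,

$$d^2\le t_l'\big[\tilde G(u^k)-\tilde G(\tilde u^{l+1})\big]\le t_l'\omega d.$$

Thus $d\le R/2$ and $t_l'\tilde G(\tilde u^{l+1})\ge R^2/4$.

For each $r\ge1$, take such a function $\tilde G_r$ with $R\ge4^r$. On the Hilbert sum of countably many copies of $U$, which is again $(\ell^2)^n$, consider

$$z\mapsto\sum_r4^{-r}\tilde G_r(2^rz_r).$$

This function is convex, Lipschitz and minimised at $0$. Started from $(2^{-r}u^0)_r$, the iteration decouples into the runs for the $\tilde G_r$, scaled by $2^{-r}$. For each $r$, the function value multiplied by $t_l'$ therefore reaches $4^{r-1}$ at some iteration. So 4 fails. ∎

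Any finite part of a run lies, together with a minimiser, in $X_0^n$ for a finite-dimensional $X_0\subset X$. Restricting $G$ to $X_0^n$ reproduces that part. Thus (ET) is also necessary for dimension-independent estimates on finite-dimensional problems.

### 3.6 Examples revisited

**Example 3.5 (The logarithmic threshold).** Let $\tau_i=1$ and

$$M_i=\operatorname{diag}\big(1,\ 2+(-1)^j(j+1)^{-1/2}\big)\qquad(i\in I_j).$$

These metrics converge at the rate $(\log i)^{-1/2}$. Under (ET), the epoch means of the ratio of the diagonal entries would have square-summable increments, which they do not. Hence statements 3 and 4 of Theorem 3.1 fail, and the exponent in the first case of Example 2.3 is sharp.

Alternation between two non-proportional matrices also violates (ET), since both would have to be multiples of $\lim P_i$. Even the $O(1/N)$ function value rate can then fail, for suitable step lengths in $\{1,1+\varepsilon\}$.

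For relative errors, no change of the step lengths is needed.

**Corollary 3.6.** *Let $t_i\to\infty$ and $\sup_i\delta_i<1$. Criterion (RE) guarantees weak convergence for every convex, proper, lower semicontinuous $G$ with a minimiser, on every Hilbert space, if and only if $[\delta]_\tau<\infty$. Otherwise it admits unbounded iterates.*

*Proof.* Sufficiency is Example 2.4. For necessity, let $\Omega$ be the rotation of $\mathbb R^2$ by a right angle, and take $M_i:=I+\delta_i\Omega$ and $\tau_i':=\tau_i$. Then (PP) with $J=0$ implies (RE).

We have $N_i=(I-\delta_i\Omega)/(1+\delta_i^2)$. The skew part of $K_m$ therefore has norm at least $\frac1{4T_m}\sum_{i\in B_m}\tau_i\delta_i$. If all runs are bounded, Proposition 3.2 shows that these numbers are square-summable. By (3.1) and (2.1), $[\delta]_\tau<\infty$. ∎

**Corollary 3.7.** *Let $\{M_i\}\subset\mathbb R^{n\times n}$ be uniformly positive. The iteration of Example 2.5 converges weakly for every $X$, every maximal monotone $H$ on $X^n$ with a zero, and all $\tau_i\ge1$, if and only if there are $\phi_i$ and $P_i$ as in Section 2.1 with*

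$$\sum_i\Big(\|P_{i+1}-P_i\|+\|\phi_iM_i-P_i\|^2\Big)<\infty.$$

*Proof.* Sufficiency is Example 2.5. For necessity, apply Theorem 3.1 with $\tau_i=2^i$ and $H=\partial G$. Then $I_j=\{j\}$ for $j\ge0$ and $\tau_i/t_i>1/2$, so (ET) gives (2.9). ∎

## Conclusion

For block preconditioners, the self-adjointness and metric update requirements of the testing approach are necessary up to exactly the error measured by $[\,\cdot\,]_\tau$. The same condition decides boundedness, weak convergence and the $O(1/t_i)$ rate.

Some cases remain open. Our necessity proof covers matrices acting on finitely many blocks of unrestricted dimension. For general operators on $U$, the one-sided conditions of [6, 15, 17] need not imply (ET). We have also not characterised the preconditioners that work for one unperturbed sequence of step lengths, or for monotone operators with prescribed step lengths. The latter would be the natural route to an exact theory of adaptive primal–dual methods.

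## Appendix A. Three-point inequalities

We verify (2.2)–(2.4). By (PP), $g_i-\nabla J(u^i)\in\partial G(u^{i+1})$. Convexity and smoothness of $J$ give

$$J(z)\ge J(u^{i+1})+\langle\nabla J(u^i),z-u^{i+1}\rangle-\tfrac L2\|s_i\|^2.$$

Adding the subgradient inequality of $G$ proves (2.2). The choice $z=u^i$ proves (2.3), since $L\|s_i\|^2\le\langle g_i,s_i\rangle$.

If $L=0$, then $h_i=g_i$, and (2.4) is the subgradient inequality. If $L>0$, we use the standard bound [11, Theorem 2.1.5; 2, Chapter 18]

$$J(x)\ge J(y)+\langle\nabla J(y),x-y\rangle+\tfrac1{2L}\|\nabla J(x)-\nabla J(y)\|^2.$$

It yields $F(u^i)-F(u^{i+1})\ge\langle h_i,s_i\rangle+\frac1{2L}\|h_i-g_i\|^2$. The assumption $M_i\ge\tau_iLI$ implies $\tau_i\|M_i^{-1}\|\le1/L$. This gives (2.4), as well as $\|h_i-g_i\|\le L\|s_i\|\le\|g_i\|$.

## Appendix B. Sequences that are not tame

**Lemma B.1.** *Let $\{K_m\}\subset\mathbb R^{n\times n}$ be bounded and not tame, with $K_m\ge0$ and $\operatorname{tr}K_m=1$. Then there are $y_m\in\mathbb R^n$ with $\|y_m\|\le2$ and $\sum_m\|y_{m+1}-y_m\|^2<\infty$, such that the partial sums of $\gamma_m:=\langle K_m(y_m-y_{m+1}),y_{m+1}\rangle$ tend to $+\infty$.*

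*Proof.* Suppose first that the symmetric parts of the $K_m$ are not tame. By polarisation, there is a unit vector $\xi$ for which the scalar sequence $b_m:=\langle K_m\xi,\xi\rangle\in[0,1]$ is not tame.

We claim that for every $k$ and $\epsilon>0$ there is a finitely supported $\tilde x$, vanishing for $m\le k$, with

$$|\tilde x_m|\le1,\qquad\sum_m(\tilde x_m-\tilde x_{m+1})^2\le\epsilon,\qquad\sum_mb_m(\tilde x_m-\tilde x_{m+1})\ge2.$$

Otherwise the last sum would be a bounded linear functional of the pair $(\tilde x,\{\tilde x_m-\tilde x_{m+1}\})\in c_0\times\ell^2$. By the Hahn–Banach theorem it would equal

$$\sum_m\lambda_m\tilde x_m+\sum_me_m(\tilde x_m-\tilde x_{m+1})$$

for some $\lambda\in\ell^1$ and $e\in\ell^2$. Testing with unit vectors gives $(b_m-e_m)-(b_{m-1}-e_{m-1})=\lambda_m$ for $m>k$. Then $b$ would be tame, a contradiction.

We build a sequence $x$ in rounds $r=1,2,\dots$, each beginning and ending at the value $0$. If round $r$ begins at index $k_r$, take $\tilde x$ as above with $k:=k_r+4^r$ and $\epsilon:=4^{-r}$. Let $p\ge k$ minimise the partial sum $\sum_{m<p}b_m(\tilde x_m-\tilde x_{m+1})$. Let $x$ move linearly from $0$ to $\tilde x_p$ on $[k_r,k]$, stay constant on $[k,p]$, and then follow $\tilde x$ beyond the end of its support.

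The squared increments in this round sum to at most $2\cdot4^{-r}$. The partial sums of $b_m(x_m-x_{m+1})$ within the round are at least $-1$, and their total is at least $1$. Thus $\sum_{l<m}b_l(x_l-x_{l+1})\to\infty$. The sequence $y_m:=\sqrt{2+x_m}\,\xi$ has the required properties, because

$$\gamma_m=\tfrac12b_m(x_m-x_{m+1})-\tfrac12b_m\|y_m-y_{m+1}\|^2.$$

Now suppose the symmetric parts are tame. For every bounded $y$ with square-summable increments, their contribution to the partial sums of $\gamma_m$ is bounded. This follows from summation by parts for the component of bounded variation, and from Cauchy–Schwarz for the square-summable component.

The skew parts $W_m$ cannot be square-summable. Hence $\beta_m:=\langle W_m\xi,\zeta\rangle$ is not square-summable for some pair of distinct coordinate vectors $\xi,\zeta$. Choose $\omega\in\ell^2$ with $|\omega_m|\le1$, $\beta_m\omega_m\ge0$ and $\sum_m\beta_m\omega_m=\infty$. Put $\vartheta_m:=\sum_{l<m}\omega_l$ and $y_m:=\xi\cos\vartheta_m+\zeta\sin\vartheta_m$. The skew part then contributes $\beta_m\sin\omega_m\ge\frac12\beta_m\omega_m$ to $\gamma_m$, which proves the claim. ∎

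## References

1. J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.* 28 (1978).
2. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
3. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.
4. S. Bonettini, I. Loris, F. Porta and M. Prato, Variable metric inexact line-search based methods for nonsmooth optimization, arXiv:1506.00385.
5. E. Chouzenoux, J.-C. Pesquet and A. Repetti, Variable metric forward–backward algorithm for minimizing the sum of a differentiable function and a convex function, *J. Optim. Theory Appl.* 162 (2014).
6. P. L. Combettes and B. C. Vũ, Variable metric forward–backward splitting with applications to monotone inclusions in duality, *Optimization* 63 (2014).
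7. E. Durand-Cartagena and A. Lemenant, Self-contracted curves are gradient flows of convex functions, *Proc. Amer. Math. Soc.* 147 (2019).
8. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* 29 (1991).
9. D. Han and B. He, A new accuracy criterion for approximate proximal point algorithms, *J. Math. Anal. Appl.* 263 (2001).
10. A. Kharitenko and C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.
11. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
12. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967).
13. L. A. Parente, P. A. Lotito and M. V. Solodov, A class of inexact variable metric proximal point algorithms, *SIAM J. Optim.* 19 (2008).
14. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976).
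15. S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, arXiv:1605.00952.
16. Y. Suzuki and S. Ono, Learning variable metrics for convergent proximal splitting algorithms, arXiv:2610.22204.
17. T. Valkonen, Testing and non-linear preconditioning of the proximal point method, arXiv:1703.05705.
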